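# Content Provider Dynamics Are Slow Even Under Fair Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers compete for the audience of a recommendation system by choosing what to write about. Ben-Porat, Rosenberg and Tennenholtz proved that when the system recommends the best available content, every sequence of profitable changes ends in a pure Nash equilibrium (PNE), although an adversary who picks the changes can make it exponentially long. We show that no adversary is needed. With at most $N$ providers and topics, round-robin best responses can take $2^{\Omega(N)}$ steps, and uniformly random best responses can take $2^{\tilde\Omega(N^{1/3})}$ steps with overwhelming probability. We also determine the adversarial worst case, which is $N^{(1-o(1))N}$. In contrast, a system that only chooses who responds next can reach a PNE from any profile in polynomially many steps.

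## 1 Introduction

A recommendation system (RS) shapes the content it has to offer. A blogger who attracts few readers looks for another topic. Her arrival there takes readers from other bloggers, who may move in turn. An RS that wants a stable supply of content needs to know whether this process settles, and how soon.

Ben-Porat, Rosenberg and Tennenholtz [5] studied these questions for $P$ authors and $T$ topics. They proved that every better-response dynamic converges, and exhibited one with at least $(\frac{T-2}{P}+1)^P$ steps. Their long path depends on a carefully chosen order of play. Its authors pass over their best options, and the strongest author waits exponentially long for her turn. This leaves open the possibility that the ecosystem stabilizes quickly whenever authors get equal opportunities to move and use them optimally.

**Our contribution** Our main result, Theorem 2, rules out this possibility. Convergence can take exponentially many steps when authors take turns, and stretched-exponentially many when they are drawn uniformly at random. In our games no author ever has more than one profitable deviation, so the bounds hold for better and best responses alike.

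Two further results complete the picture. Theorem 1 determines the length of the longest dynamic up to lower-order terms in the exponent. For $P=T=N$, it raises the lower bound of [5] from $2^{\Theta(N)}$ to $N^{(1-o(1))N}$, and there are only $N^N$ profiles. Theorem 3 shows that a suitable order of best responses reaches a PNE from every profile in $O(P^3T^2)$ steps. Fair play is therefore slow even though a short path to equilibrium is available at every moment.

**Related work** The model originates with Ben Basat et al. [3]. Ben-Porat et al. [4] proved convergence for two utility schemes. They also observed that round-robin best responses converge in quadratically many steps for exposure utilities when $P=T$ and all qualities and demands are distinct.

These games are close to the singleton congestion games with priorities of Ackermann et al. [1], which Takazawa [9] later generalized. Ackermann et al. give a lexicographic potential and a polynomial-time equilibrium algorithm. They also obtain short best-response paths from every profile when all resources rank the players in the same way. Two special cases are known to converge quickly. Without priorities, every improvement path has polynomial length [7]. In correlated matching markets, which have priorities but no sharing, random dynamics take polynomial expected time [2]. Theorem 2 shows that fast convergence fails once priorities and sharing are combined.

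Slow convergence is known in other settings. Random dynamics can be exponentially slow in general matching markets [2], where improvement paths may cycle. General congestion games have profiles from which every path to equilibrium is exponentially long [6]. Our games have neither cycles nor such profiles. The general idea of making improvement dynamics simulate a machine comes from the local-search literature to which [6] belongs.

## 2 Model

We use the model of [5]. Each of $P$ authors selects one of $T$ topics, giving a profile $\boldsymbol a=(a_1,\dots,a_P)$. Demand is a distribution $\mathcal D$ over topics. On topic $k$, author $j$ has quality $\mathcal Q_{j,k}\in[0,1]$ and conversion $\mathcal C_{j,k}\in[0,1]$. We call $w_{j,k}=\mathcal D(k)\mathcal C_{j,k}$ her *weight* on $k$.

**Recommendations and Utilities** Let $H_k(\boldsymbol a)$ be the set of highest-quality authors among those who select $k$. The RS divides the demand for $k$ equally among them. For $k=a_j$,

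$$\mathcal U_j(\boldsymbol a)=\begin{cases}w_{j,k}/|H_k(\boldsymbol a)|& j\in H_k(\boldsymbol a),\\ 0&\text{otherwise.}\end{cases}$$

An *exposure game* has $\mathcal C\equiv1$. As in [5], all our games satisfy the following condition.

**Assumption 1.** *If $\mathcal Q_{i,k}\ge \mathcal Q_{j,k}$, then $\mathcal C_{i,k}\ge\mathcal C_{j,k}$.*

**Dynamics and Schedules** A *better response* is a change of topic that strictly increases the mover's utility. Its *worth* is her resulting utility, and a *best response* is a better response of maximum worth. A better-response dynamic (BRD) is a sequence of better responses, called *steps*. A PNE is a profile that admits no better response.

A schedule activates one author at a time, and she makes a better response if she has one. The *round-robin schedule* repeatedly activates $1,\dots,P$. The *random schedule* draws each activated author independently and uniformly.

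**Example** Consider exposure utilities and topics $S,Z,Y$ with demands proportional to $7,3,2$. Authors $z$ and $r$ write on $S$ with equal quality. The only alternative of $z$ is $Z$, and that of $r$ is $Y$. Now two more authors of the same quality come to $S$ and stay.

If $z$ responds between the two arrivals, she leaves ($3>7/3$), and $r$ never moves. If both newcomers arrive first and $r$ responds next, then $r$ leaves ($2>7/4$), $z$ leaves, and $r$ comes back ($7/3>2$). Both orders end in the same profile. In the second, however, $r$ has visited $Y$, and a weaker author on $Y$ might have left in the meantime. Such visits drive our main construction.

## 3 Decentralized Approach

We first let an adversary choose the steps, and then turn to fair schedules.

### 3.1 The Longest Better-Response Dynamic

Let $\Lambda(P,T)$ be the largest number of steps in a BRD of a game with $P$ authors and $T$ topics.

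**Theorem 1.** *Let $P\ge1$, $T\ge2$, $\mu=\min\{P,T-1\}$ and $M=\max\{P,T-1\}$. Then*

$$\left(\frac{M+1}{2e}\right)^{\mu}\le\Lambda(P,T)<\min\{T^P,(P+1)^T\}.$$

*In particular, $\log\Lambda(P,T)=(1+o(1))\min\{P,T\}\log\max\{P,T\}$ as $\min\{P,T\}\to\infty$.*

For comparison, the proof in [5] yields $\binom{P+T-2}{P}<2^{P+T}$ steps. We keep its recursive scheme, in which a stronger author dislodges a weaker one to a common fallback topic. We replace its alternating orders of topics by independent random orders. Each recursive call then loses at most one option, and the product of the loop lengths becomes factorial. The proof is in Section A.

### 3.2 Rate of Convergence under Fair Schedules

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $N$, each of the following holds for some exposure game with $P,T\le N$ and some initial profile.*

1. *The round-robin schedule makes at least $2^{cN}$ steps before reaching a PNE.*
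2. *With probability at least $1-2^{-\nu}$, the random schedule makes at least $2^{\nu}$ steps before reaching a PNE, where $\nu=c\,(N/\log^2N)^{1/3}$.*

*In every profile reachable from the initial one, each author has at most one better response.*

An exposure game is a singleton congestion game with priorities and linear delays $h/\mathcal D(k)$. Both bounds therefore apply to the model of [1] as well.

**Proof sketch of Theorem 2.** We build a game that executes a recursive program. Its memory consists of *switches*: pairs of authors who share a home topic, so that one works elsewhere while the other stays home. A visit by a stronger author sends the working author home, which drives her partner out. This flips the switch.

A visitor leaves only for something better, so a visit must be caused by activity on topics of higher demand. Our program also needs influence in the opposite direction. For this we join switches into a *ladder*, along which flips propagate to geometrically increasing demands. The last flip evicts a group of tied authors. Through delay lines and copies of the example above, they generate a timed list of visits. These visits reset ladders that end at lower demand, and the final visit sets off the next ladder.

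With three ladders per layer, layer $i$ runs layer $i-1$ twice. Under the random schedule a single visit may fail, so we use many copies and stretch each visit in time. The full proof is in Section B. □

## 4 Centralized Approach - Scheduling the Authors

The algorithm of [5] computes a PNE from scratch. We show that the RS can instead start from the current profile and choose only whom to activate. Algorithm 1 follows the consequences of one deviation to their end before it allows another. Following such chains is an idea of Milchtaich [8]. The additional difficulty here is that a departure can reopen a topic to weaker authors, and the selection rule in Lines 2–3 controls this effect.

**Algorithm 1:** Coordinated best responses

```
1 while some author has a better response:
2     if an author with utility 0 has one, let j be such an author
3     else let j be an author whose best response has the largest worth
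4     j plays a best response
5     while an author with positive utility on the topic
      entered last has a better response:
6         one such author plays a best response
```

**Theorem 3.** *From every initial profile, Algorithm 1 reaches a PNE after at most $(P^3+P)\,T(T+1)$ best responses.*

The proof is in Section C.

## 5 Discussion

Theorems 2 and 3 strengthen the case for coordination made in [5]. The same best-responding authors, starting from the same profile, can need superpolynomially many steps under a fair schedule and only polynomially many under a coordinated one.

Our lower bounds are worst-case statements. Theorem 2 uses a chosen initial profile, ties in quality, and demands that span an exponential range. Its first part also uses a chosen numbering of the authors. We do not know whether the random schedule can require $2^{\Omega(N)}$ steps, or whether it is fast when all demands are within a polynomial factor of one another.

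## References

[1] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. A unified approach to congestion games and two-sided markets. *Internet Mathematics*, 5(4):439–457, 2008.

[2] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing*, 40(1):92–106, 2011.

[3] R. Ben Basat, M. Tennenholtz, and O. Kurland. A game theoretic analysis of the adversarial retrieval setting. *Journal of Artificial Intelligence Research*, 60:1127–1164, 2017.

[4] O. Ben-Porat, I. Rosenberg, and M. Tennenholtz. Convergence of learning dynamics in information retrieval games. In *AAAI*, 2019.

[5] O. Ben-Porat, I. Rosenberg, and M. Tennenholtz. Content provider dynamics and coordination in recommendation ecosystems. In *NeurIPS*, 2020.

[6] A. Fabrikant, C. Papadimitriou, and K. Talwar. The complexity of pure Nash equilibria. In *STOC*, 2004.

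[7] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun. Fast and compact: A simple class of congestion games. In *AAAI*, 2005.

[8] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13(1):111–124, 1996.

[9] K. Takazawa. A unified model of congestion games with priorities: Two-sided markets with ties, finite and non-affine delay functions, and pure Nash equilibria. arXiv:2407.12300, 2024.

## A Proof of Theorem 1

### A.1 Notation

The *state* of topic $k$ is *void* if no author on it has positive utility. Otherwise it is the pair $(q,h)$, where $q$ is the highest quality present and $h=|H_k|$. Since $h$ is at most the number of authors with quality $q$ on $k$, each topic has at most $P$ non-void states.

By Assumption 1, weight on a given topic is a nondecreasing function of quality. Hence the state determines the utility of the top authors, and the departure of an author with utility zero does not change the state.

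### A.2 Upper Bound

We use a lexicographic potential in the style of [1]. A topic in state $(q,h)$, whose top authors have weight $w$, holds the *tokens* $(w/i,q)$ for $i=1,\dots,h$. A void topic holds none. Order all possible tokens lexicographically. Let $\Phi$ be the sum of $(P+1)^{\mathrm{pos}(x)}$ over all tokens $x$ held, where $\mathrm{pos}(x)$ is the position of $x$ in this order.

Suppose $j$ moves to $k$ and raises her utility from $u$ to $u'$. This adds the token $x=(u',\mathcal Q_{j,k})$. Her old topic loses at most one token, whose first coordinate is $u<u'$. Topic $k$ loses tokens only if its previous top quality $q$ was below $\mathcal Q_{j,k}$. Those tokens have the form $(w/i,q)$ with $w\le w_{j,k}=u'$.

Thus at most $P$ tokens disappear, all smaller than $x$, so $\Phi$ increases. Since $\Phi$ depends only on the vector of states, no such vector repeats. There are at most $\min\{T^P,(P+1)^T\}$ of them.

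### A.3 Lower Bound

Take the authors and the topics $2,\dots,T$ as the two sides of a complete bipartite graph. Name the smaller side $\{1,\dots,\mu\}$ and the other side $R$, so $|R|=M$. Draw independent uniform bijections $\pi_1,\dots,\pi_\mu:R\to\{1,\dots,M\}$. Give the author–topic pair $(i,x)$ the quality

$$\frac{iM+\pi_i(x)}{(\mu+1)M}.$$

On topic 1 every author has quality $1/((\mu+1)M)$. Let $\mathcal C=\mathcal Q$, let $\mathcal D$ be uniform, and start everyone on topic 1.

A profile with at most one author on each of the topics $2,\dots,T$ is a matching. Suppose a pair has higher quality than every matched pair that meets it. We can then *form* this pair: its author moves to its topic, and the previous occupant, if any, moves to topic 1. Both moves are better responses.

For $x\in S\subseteq R$ with $|S|\ge i$, define the following procedure.

```
Sweep(i, S, x):
    for y in S, in increasing order of π_i, up to and including x:
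        if i > 1: Sweep(i-1, S minus the current partner of i, y)
        form the pair (i, y)
```

Suppose that $1,\dots,i$ and all members of $S$ are unmatched when the call begins. We claim that every formation is legal and that the net effect is to add $(i,x)$. By induction, the inner call only adds $(i-1,y)$. The pair $(i,y)$ has higher quality than both $(i-1,y)$ and the previous pair of $i$. Forming it removes those two pairs, which restores the precondition for the next inner call. This proves the claim.

The number of iterations is the rank of $x$ in $S$ under $\pi_i$, and its mean is $(|S|+1)/2$. Conditioned on $\pi_i$, the arguments of the inner calls are fixed, their sets have size at least $|S|-1$, and $\pi_1,\dots,\pi_{i-1}$ are still independent and uniform. By induction, the expected number of pairs formed is at least $\prod_{t=0}^{i-1}\frac{|S|+1-t}{2}$.

Some choice of bijections therefore makes `Sweep`$(\mu,R,x)$ take at least

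$$2^{-\mu}\prod_{t=0}^{\mu-1}(M+1-t)\ \ge\ 2^{-\mu}\big((M+1)!\big)^{\mu/(M+1)}\ \ge\ \left(\frac{M+1}{2e}\right)^\mu$$

steps. □

## B Proof of Theorem 2

### B.1 Notation and Conventions

We specify positive demands $d(k)$, to be normalized at the end. Each author has two *own* topics and a *rank* in $\{1,2,3\}$ on each. Her quality is $(1+\text{rank})/4$ on an own topic and $0$ elsewhere. She starts on an own topic.

In addition, every topic has an *anchor*, an author who starts there and has quality $1/4$ there and $0$ elsewhere. While the anchors are in place, quality $0$ earns nothing. Hence anchors never move, and every other author stays within her two own topics. This proves the last sentence of the theorem. Anchors do not affect utilities on own topics, so we ignore them from now on.

The construction has integer parameters $n,m\ge1$. Let $\rho=3/2$, let $s$ be the least positive integer with $\rho^s>204ms$, and put

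$$\varepsilon=2ms,\qquad \ell=100\varepsilon .$$

Note that $s=O(\log(m+1))$. For the round-robin schedule we take $m=1$.

We place both schedules in continuous time. Under round-robin, author $j$ is activated at the times $t+j/P$ for $t=0,1,\dots$. For the random schedule, authors have independent Poisson clocks of rate 1, so the sequence of activated authors is independent and uniform.

A topic is *covered* when it holds an author of rank at least 2. A *follower from $Y$ to $Y'$* has rank 1 on her source $Y$ and rank 3 on her destination $Y'$. We will ensure that

$$\text{whenever } Y \text{ is uncovered, she earns strictly more on } Y \text{ than on } Y'.\tag{$*$}$$

Her utility on $Y'$ is always positive. So, when activated, she selects $Y'$ if $Y$ is covered and $Y$ otherwise.

### B.2 Generating a Visit

A *generator* has a scale $\theta$, a target topic $X$ with $d(X)\le\theta$, an input topic $B$ with $d(B)=16m\theta$, and $m$ branches. Each branch has these private topics:

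- $S$ and $Z$, with demands $7\theta$ and $3\theta$;
- $Y_0,\dots,Y_\ell$, with demands $2\theta=y_0>y_1>\dots>y_\ell>\theta$;
- $V_1,\dots,V_\ell$, with $d(V_j)=y_{j-1}+y_j$.

It has these authors:

- two followers from $B$ to $S$;
- an author $r$ with topics $S,Y_0$, and an author $z$ with topics $S,Z$;
- for each $j=1,\dots,\ell$, a follower from $Y_{j-1}$ to $V_j$ and two *carriers* with topics $V_j,Y_j$;
- a last follower from $Y_\ell$ to $X$.

The carriers, $r$ and $z$ have rank 3 on both their topics. In the round-robin order, all branches come first, each with its authors in the order just listed.

The *load* of a topic is the number of authors on it. Since $7/4<2<7/3<3<7/2$ and $d(V_j)/3<y_j<d(V_j)/2$, activated authors obey these rules:

- $r$ leaves $S$ exactly when its load is 4, and returns exactly when its load is at most 2.
- $z$ leaves $S$ exactly when its load is at least 3, and returns exactly when its load is at most 1.
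- A carrier leaves $V_j$ exactly when its load is 3, so at most one carrier is ever away. She returns exactly when the follower is absent from $V_j$.

All followers satisfy $(*)$. A share of an uncovered $B$ is at least $8\theta>d(S)$. A follower on $V_j$ earns at most $d(V_j)/2<y_{j-1}$. Finally, $y_\ell>d(X)$.

The generator is *ready* if all followers are on their sources, $r$ and $z$ are on $S$ in every branch, and all carriers are on their topics $V_j$. It is *spent* if the same holds, except that in every branch the first two followers are on $S$ and $z$ is on $Z$.

A ready generator is motionless while $B$ is uncovered, and a spent one is motionless while $B$ is covered. If the input of a spent generator becomes uncovered, then in each branch the two followers return to $B$, after which $z$ returns to $S$. Nobody else moves, and the generator is ready again.

Suppose the input of a ready generator becomes covered at time $t$. Its *reaction* is its subsequent evolution with $B$ kept covered, which depends only on the activations of its own authors. The reaction is *clean* if both of the following hold.

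- The generator is spent by time $t+5\ell/2$.
- The times at which it has an author on $X$ form a single interval, called the *pulse*. The pulse has length $1$ under round-robin, and length at least $2\varepsilon$ under the random schedule.

**Lemma 1.** *Under round-robin, every reaction is clean. Under the random schedule, conditioned on the past, a reaction is clean with probability $1-O(me^{-c_1m})$, for an absolute constant $c_1>0$.*

**Proof of Lemma 1.** Fix a branch and define binary signals:

- $\sigma_0$ indicates that $r$ is on $Y_0$;
- $\sigma_{2j-1}$ indicates that the follower is on $V_j$;
- $\sigma_{2j}$ indicates that a carrier is on $Y_j$;
- $\sigma_{2\ell+1}$ indicates that the last follower is on $X$.

For $i\ge1$, the rules show that $\sigma_i$ changes only to agree with $\sigma_{i-1}$. When the two disagree, exactly one author can make the change, except that either of two carriers can raise an even-indexed signal.

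*Round-robin.* In the round after $B$ is covered, the two followers enter $S$, then $r$ and $z$ leave it, and all signals rise in order. In the next round $r$ returns and all signals fall in order. The reaction is clean.

*Random schedule.* There are two cases. If $z$ leaves $S$ before $r$, the load never reaches 4 afterwards, and no signal rises. Otherwise both followers arrive, $r$ leaves at some time $u$, then $z$ leaves, and $r$ returns at some time $u'$. The second case has probability $1/4$, since the second follower and then $r$ must each be activated before $z$. In that case $u'-u$ is a sum of two independent unit exponentials. In both cases these four authors reach their spent positions within five moves.

By memorylessness, we can describe the other signals using independent exponential delays $R_i$ and $F_i$ for rising and falling. All have mean 1, except that $R_i$ has mean $1/2$ for even $i$. Suppose $\sigma_{i-1}=1$ exactly on $[a,b)$. If $a+R_i<b$, then $\sigma_i=1$ exactly on $[a+R_i,b+F_i)$. Otherwise $\sigma_i$ never rises.

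Extend both sequences of delays to infinity. In the second case above, the branch reaches $X$ provided that

$$\sup_{i\ge1}\Big(\sum_{j\le i}R_j-\sum_{j<i}F_j\Big)<u'-u .$$

The expression in parentheses has drift $-1/4$ per index, so its supremum is finite almost surely by the strong law of large numbers. The right side is independent of it and has unbounded support. Hence each branch reaches $X$ with probability at least an absolute constant $p_0>0$. The branches are independent, so some branch reaches $X$ except with probability at most $(1-p_0)^m$.

Recall that $\varepsilon=\ell/100$. By Chernoff bounds, except with probability $O(me^{-\Omega(\ell)})$, the first four authors of every branch finish by time $t+\varepsilon$, and every branch satisfies

$$\sum_{i\le2\ell+1}R_i\le1.5\ell+2\varepsilon,\qquad \Big|\sum_{i\le 2\ell+1}F_i-2\ell\Big|\le2\varepsilon .$$

All branches then finish by $t+2.03\ell$. Each branch that reaches $X$ stays there for one interval, and that interval contains $(t+1.53\ell,\,t+1.98\ell)$. The union of these intervals is a single interval of length at least $0.45\ell>2\varepsilon$. □

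### B.3 Game Construction

**Switches** A *switch* joins topics $W$ and $W'$ with $d(W')=\rho\,d(W)$. It has a private home topic of demand $\frac74d(W)$ and two authors, both of rank 1 at home. The *lower* author has rank 1 on $W$, and the *upper* author has rank 2 on $W'$. The switch is *down* if only the lower author is away from home, and *up* if only the upper author is away.

Since $\frac78<1<\frac32<\frac74$, an author who is alone at home stays there. An author who is the sole top author on her other topic also stays, because her partner is at home. An outranked author goes home. When both are home, either one will leave for a topic on which she would be the sole top author.

**Units** There are *registers* $X_0,\dots,X_{n+1}$, which are topics with $d(X_i)=\rho^{3is}$. Layer $0$ consists of one *unit*, $(0,6)$. For $1\le i\le n$, layer $i$ consists of the units $(i,4)$, $(i,5)$ and $(i,6)$.

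Unit $(i,g)$ has a *ladder* of topics $W_0=X_i,W_1,\dots,W_{gs}$ with $d(W_j)=\rho^j d(X_i)$. Switch $j$ of the ladder joins $W_{j-1}$ and $W_j$. The topics $W_1,\dots,W_{gs}$ are the unit's *rungs*, and different units have different rungs. The last rung is its *root*. The unit is *armed* if all its switches are down.

**Programs** Each unit has a *program*, which is a list of target topics.

- The program of $(0,6)$ is $X_1$, and that of $(i,4)$ is $X_{i+1}$.
- For $i\ge1$ and $g\in\{5,6\}$, the program of $(i,g)$ lists the rungs of $(i,g-1)$ in increasing order, then the rungs of $(i-1,6)$ in increasing order, and finally $X_{i-1}$.

The scale of unit $(i,g)$ is $\theta=\rho^{(3i+g-1)s}$. Its root has demand $\rho^s\theta$. Its program has at most $12s$ targets, each of demand at most $\theta$.

**Drivers** For its $p$-th target, a unit has a generator of scale $\theta$ and a *delay line* of length $L=6p\ell$. The line consists of topics $D_1,\dots,D_L$, whose demands decrease strictly from $17m\theta$ to $16m\theta$. The topic $D_L$ is the generator's input. Writing $D_0$ for the root, the line has one follower from $D_{j-1}$ to $D_j$ for each $j$. These followers satisfy $(*)$, because demands decrease along the line and a share of the uncovered root is at least $\rho^s\theta/(12s)>17m\theta$.

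In the round-robin order, the followers of each line appear in reverse order. Switch authors and anchors come last.

The lines and generators of a unit form its *driver*. The driver is *spent* if its generators are spent and all followers in its lines are on their destinations.

**Initial profile** Every switch is up. Every driver is spent except that of $(n,6)$, whose generators are ready and whose followers are all on their sources.

**Size** Each of the $3n+1$ units has $O(s)$ switches, $O(s)$ lines of size $O(s\ell)$, and $O(s)$ generators of size $O(m\ell)$. Including anchors,

$$P,\,T=O(nm^2s^2).\tag{1}$$

### B.4 The Intended Execution

We first describe the execution abstractly. When a unit *fires*, it arms the units whose rungs appear in its program. It then *calls* the register that ends its program. The armed unit of that layer becomes unarmed and fires next.

**Lemma 2.** *Suppose $(i,6)$ fires when no unit in layers $0,\dots,i$ is armed. After $2^{i+2}-3$ firings in these layers, counting this one, $X_{i+1}$ is called and none of their units is armed. Until then, a unit is armed only when its layer has no armed unit, and each called register has exactly one armed unit.*

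**Proof of Lemma 2.** The case $i=0$ is immediate. For $i\ge1$, unit $(i,6)$ arms $(i,5)$ and $(i-1,6)$, and causes the latter to fire. By induction, the lower layers finish unarmed and call $X_i$. Now $(i,5)$ fires, arms $(i,4)$ and $(i-1,6)$, and runs the lower layers again. Their second call to $X_i$ fires $(i,4)$, which calls $X_{i+1}$. The number of firings is $3+2(2^{i+1}-3)=2^{i+2}-3$. □

### B.5 Timing

For a delay line, put $\tau_0(t)=t$, and let $\tau_j(t)$ be the first activation of its $j$-th follower after $\tau_{j-1}(t)$. Let $t_{\max}=2^{n+2}\cdot100s\ell$. We call a run *regular* if the following conditions hold.

- **(T1)** Every author is activated in every interval $(t,t+\varepsilon]$ with $0\le t\le t_{\max}$.
- **(T2)** For every line, every $j$ and every $0\le t\le t_{\max}$, we have $|\tau_j(t)-t-j|\le\varepsilon$.
- **(T3)** The first $2^{n+2}$ reactions of each generator, as far as they occur, are clean.

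**Lemma 3.** *The round-robin run is regular. For some absolute integer constant $K$, if $m=Kn$ and $n$ is large, the random run is regular with probability at least $1-2^{-n}$.*

**Proof of Lemma 3.** Under round-robin, (T1) is immediate and (T3) is Lemma 1. The reverse order of each line gives $t+j-2<\tau_j(t)\le t+j$, which implies (T2).

For the random schedule, divide time into intervals of length $\varepsilon/2$. A given author misses a given interval with probability $e^{-\varepsilon/2}\le e^{-m}$. If nobody misses an interval up to time $t_{\max}+\varepsilon$, then (T1) holds.

Since $\tau_j$ is nondecreasing, it suffices to verify (T2) at integer times with error $\varepsilon/2$. The variable $\tau_j(t)-t$ is a sum of $j\le72s\ell$ independent unit exponentials. It deviates from $j$ by more than $\varepsilon/2$ with probability at most $2e^{-\Omega(\varepsilon^2/(s\ell))}=2e^{-\Omega(m)}$.

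For (T3), apply Lemma 1 at the stopping times at which reactions begin. A union bound gives total failure probability $2^n\,\mathrm{poly}(n,m)\,e^{-\Omega(m)}$, with absolute constants. This is at most $2^{-n}$ for large $K$ and $n$. □

From now on, fix a regular run. In the game, a unit *fires* when its root becomes covered, and $(n,6)$ fires at time $0$. A firing at time $t$, of a unit with $q$ targets, has the *windows*

$$J_p=[\,t+(6p-1)\ell,\ t+(6p+3)\ell\,],\qquad p=1,\dots,q.$$

**Lemma 4.** *The following hold up to time $t_{\max}$.*

1. *A spent driver is motionless while its root stays covered.*
2. *If its root becomes uncovered at time $t_0$, it emits no pulse while the root stays uncovered.*
3. *If the root is next covered at time $t\ge t_0+\ell$ and stays covered, the driver emits exactly one pulse per target, the $p$-th within $J_p$. It is spent again by the end of $J_q$.*

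*The conclusion of part 3 also holds for the initial firing.*

**Proof of Lemma 4.** Part 1 follows from the rules in Subsection B.2. In part 2, followers in the lines only move back to their sources. Inputs therefore only become uncovered, which produces no pulse.

For part 3, (T2) gives

$$\tau_j(t_0)\le t_0+j+\varepsilon<t+j-1-\varepsilon\le\tau_{j-1}(t).$$

By induction on $j$, the $j$-th follower of a line is on her source exactly during $[\tau_j(t_0),\tau_j(t))$. So each input is uncovered for at least $\ell-2\varepsilon>2\varepsilon$ time. By (T1), its generator becomes ready.

The $p$-th input is covered again within $\varepsilon$ of time $t+6p\ell$. By (T3), the reaction is clean, so it begins and ends within $J_p$. In the initial firing the generators are ready from the start, and this last argument applies directly. □

**Lemma 5.** *Suppose a pulse hits the topic of a switch's away author. Suppose also that, for the next $2\varepsilon$ time, her partner would be the sole top author at the other end of the switch. Then the switch flips within $2\varepsilon$ time, and the away author leaves before the pulse ends.*

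**Proof of Lemma 5.** Under the random schedule the pulse lasts at least $2\varepsilon$. By (T1), the outranked author goes home within $\varepsilon$, and her partner leaves within another $\varepsilon$. The first author cannot return during the pulse.

Under round-robin the pulse lasts one full cycle of activations, so the outranked author goes home during it. Her partner is activated, and leaves, before she is activated again. □

### B.6 Path Length

**Lemma 6.** *A regular run performs the $2^{n+2}-3$ firings of Lemma 2 for $i=n$. Consecutive firings are between $5\ell$ and $76s\ell$ apart.*

**Proof of Lemma 6.** We go through the windows in chronological order and maintain the following invariant.

- When a window opens, all switches are in the positions prescribed by the preceding pulses.
- Consecutive windows are at least $\ell$ apart.
- Each earlier window contained exactly its prescribed pulse, and there were no other pulses.
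- Each root has become uncovered only at the end of a pulse that completed the arming of its unit, and has then stayed uncovered until that unit's next prescribed firing.

Consider the current firing. Every other driver was spent initially or at the end of its last window. Since then its root has either stayed covered, or become uncovered once and stayed so. By Lemma 4, these drivers emit no pulses. The current root stays covered, because no program contains its own rungs. Lemma 4 therefore gives exactly the prescribed pulse in each current window. There are two kinds of pulses.

*Pulses on rungs.* Suppose the program is arming a ladder and the pulse hits $W_j$. Switches $1,\dots,j-1$ are down and the others are up. Hence $W_{j-1}$ is empty. For $j=1$ this uses Lemma 2, by which no unit of that layer is armed. By Lemma 5, switch $j$ flips down before the next window opens, and no other switch is disturbed.

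If $W_j$ is the root, its upper author leaves during the pulse. The root thus remains covered until the pulse ends, and then becomes uncovered. The unit is now armed.

*Pulses on registers.* Unless this is the final call, Lemma 2 shows that exactly one armed ladder starts at the register. Its first switch flips up by Lemma 5. The upper author of that switch now outranks the lower author of the second switch, and remains in place. By (T1), the second switch flips within another $2\varepsilon$, and so on along the ladder. The root is covered at a time $t'$ at most $12s\varepsilon$ after the pulse begins. This is the next firing.

That root became uncovered in an earlier window, hence at least $\ell$ before $t'$, as Lemma 4 requires. If the current firing occurred at time $t$ and has $q\le12s$ targets, then

$$t+(6q-1)\ell\ \le\ t'\ \le\ t+(6q+3)\ell+12s\varepsilon\ \le\ t+76s\ell .$$

The next window opens at $t'+5\ell\ge t+(6q+4)\ell$, at least $\ell$ after the last current window closes. The invariant is preserved, and all times involved are below $t_{\max}$. □

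**Proof of Theorem 2.** Every firing after the first is caused by a step. By Lemma 6, a regular run makes at least $2^{n+2}-4\ge2^n$ steps.

For round-robin we have $m=1$. The run is regular by Lemma 3, and Equation (1) gives $P,T=O(n)$. For the random schedule we have $m=Kn$. The run is regular with probability at least $1-2^{-n}$, and $P,T=O(n^3\log^2n)$. In each case, take the largest $n$ for which $P,T\le N$. □

## C Proof of Theorem 3

We use the states of Subsection A.1, ordered lexicographically with void lowest. The *offer* of topic $k$ to author $i$ is the utility she would get by joining it:

- $w_{i,k}$, if the state is void or is $(q,h)$ with $q<\mathcal Q_{i,k}$;
- $w_{i,k}/(h+1)$, if the state is $(\mathcal Q_{i,k},h)$;
- $0$ otherwise.

Offers are nonincreasing in the state. A better response strictly raises the state of its destination.

Call one execution of Lines 4–6 a *chain*. Let $\boldsymbol b$ be the vector of states obtained by removing its first mover from the profile at which it starts. Every later mover was tied with the preceding mover, so her departure restores $\boldsymbol b$. Hence each mover obtains her largest offer under $\boldsymbol b$, and the final vector of states is $\boldsymbol b$ with one coordinate raised.

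The worths of successive moves in a chain strictly increase. Every move but the last joins a tie, so its worth is determined by $\boldsymbol b$ and its destination. A chain therefore has at most $T+1$ moves.

**Lemma 7.** *Let a chain lead from $\boldsymbol a$ to $\boldsymbol a'$, and let its first mover $j$ have utility $u$ in $\boldsymbol a$. Suppose that in $\boldsymbol a'$ author $i$ has positive utility and a better response of worth $v>u$. Then $i$ did not move in the chain, and she has a better response of worth at least $v$ in $\boldsymbol a$. If $u=0$, her utility in $\boldsymbol a$ is positive.*

**Proof of Lemma 7.** Since the chain has ended, the topic $k=a_i'$ is not the one entered last. Its state in $\boldsymbol a'$ is therefore $b_k=(\mathcal Q_{i,k},h)$ for some $h$, and $i$ earns $w_{i,k}/h$.

If $i$ had moved, her last move would show that her largest offer under $\boldsymbol b$ is $w_{i,k}/(h+1)$. Offers in $\boldsymbol a'$ are no larger, so she would have no better response. Thus she did not move. Her utility in $\boldsymbol a$ is at most $w_{i,k}/h$, with equality if $u=0$.

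Let her better response in $\boldsymbol a'$ be to $k'$. Under $\boldsymbol b$, topic $k'$ offers her at least $v$. Suppose this offer differs from the one in $\boldsymbol a$. Then $j$ was a top author on $k'$ and $\mathcal Q_{i,k'}\le\mathcal Q_{j,k'}$. If $j$ was tied there, the offer under $\boldsymbol b$ is $u$ or $0$. If she was the sole top author, it is at most $w_{i,k'}\le w_{j,k'}=u$. Both cases contradict $v>u$. So in $\boldsymbol a$ topic $k'$ offers $i$ at least $v>w_{i,k}/h$. □

**Proof of Theorem 3.** Call a profile a *checkpoint* if Line 3 is executed there. Let $\alpha$ be the largest worth of a better response at a checkpoint, and let $j$ be the selected author. Her utility is below $\alpha$.

Suppose that at the next checkpoint author $i$ has a better response of worth $v\ge\alpha$. Her utility is positive, since Line 2 does not apply. Apply Lemma 7 backwards through the chains started by Line 2, and then through the chain started by $j$. We find that $i\ne j$ and that $i$ had a better response of worth at least $v$ at the earlier checkpoint.

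Thus $\alpha$ never increases from one checkpoint to the next. While it stays constant, the set of authors with a better response of that worth strictly shrinks. Each worth is determined by a topic and one of its non-void states, so there are at most $PT$ possible worths. Hence there are at most $P^2T$ checkpoints.

Finally, number the states of each topic increasingly from $0$, and sum these numbers over all topics. The sum lies in $[0,PT]$. A chain started by Line 2 raises it by at least 1. A chain started by Line 3 lowers it by at most $P-1$. The total number of chains is therefore at most

$$P^2T+\big(PT+(P-1)P^2T\big)=(P^3+P)T .$$

Each chain has at most $T+1$ moves, and the algorithm stops only at a PNE. □
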